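# Hidden Combinatorial Structures in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

If the max-min structure of a nonsmooth objective is known and the data are regular, one can check a tight stationarity condition and obtain quadratic convergence by sequential quadratic programming (SQP). We show that the structure need not be known in order to find stationary points or to converge at this rate. We use an oracle which returns the objective value and the gradient of one unnamed active piece. If at most $k$ smooth pieces occur locally and their gradients are uniformly affinely independent, a randomized method gets close to a point where all slopes are at least $-\varepsilon$. For small $\varepsilon$ it needs $\tilde O(k^4\varepsilon^{-2})$ oracle calls, with a factor that depends on the smoothness and regularity constants and the initial gap. A second method requires no constants. For almost every constant and linear perturbation of $C^\infty$ max-min data, and from any starting point with a bounded level set, it converges almost surely to a strict local minimizer, ultimately at an R-quadratic rate. In contrast, exponentially many calls are needed to test a prescribed point, even for regular data, and to find an approximately stationary point without regularity.

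## 1 Introduction

Methods for nonsmooth optimization fall into two families. Those of the first family ask for a formula, in which smooth functions are visibly combined by operations such as "max" and "min". Those of the second, which includes subgradient and bundle methods, ask only for a routine that returns a value and one gradient. The second requirement is much easier to meet. A simulation code may be continuous and piecewise smooth although nobody can list its pieces or the rule that selects among them.

In the non-convex case this convenience appears to be expensive. Scholtes [17] showed that regular problems with an explicit combinatorial structure admit a simple and tight multiplier condition, and that SQP retains its fast local convergence for them. He contrasted this with bundle methods, which are slower and whose guarantees stop at Clarke stationarity. A Clarke stationary point may well have directions of first order descent. Our question is whether the two advantages really depend on access to the structure. For unconstrained max-min problems, and more generally for continuous selections of smooth functions, we show that they do not.

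- Under a uniform version of the affine independence assumption of [17], with known constants, the tight condition can be approached at the rate $\varepsilon^{-2}$ of smooth optimization, up to logarithms. The cost is polynomial in the number of pieces that meet locally (Theorem 5.1).
- For nondegenerate $C^3$ data and a bounded level set, a single method without problem-dependent parameters converges almost surely to a strict local minimizer. After a finite initial phase it gains accuracy $\eta$ in $(n+1)^2\log_2\log_2(1/\eta)+O(n^2)$ calls (Theorem 6.1). Nondegeneracy is generic for $C^\infty$ max-min data.

For general Lipschitz functions, Kornowski and Shamir [10] proved that getting near an approximately stationary point takes exponentially many calls. Efficient methods therefore aim at Goldstein stationarity [19], which relaxes Clarke's condition further; see [4, 9] for recent lower bounds. Directional stationarity has been obtained in the limit by randomized methods, from an explicit difference-of-convex structure in [16] and from random search directions in [5]. The methods for unknown smooth pieces in [13, 20] rely on convexity or weak convexity, and max-min functions generally have neither property.

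Fast local convergence without a formula has been obtained by the $\mathcal{VU}$-method for convex functions [15], the bundle Newton method of Lewis and Wylie [12], survey descent [6] and the nearly linearly convergent method of Davis and Jiang [3]; see also [11]. Our local phase is closest to [12]. Its idea of keeping one sample in the region of each piece is taken from there. The new ingredient is a global procedure which finds these pieces and establishes that the objective is locally their maximum. We know of no earlier oracle method with either of the two guarantees above for this non-convex class.

Section 2 states the problem and shows by two examples what cannot be expected. Section 3 collects the consequences of regularity. Section 4 explains how multipliers are extracted from the oracle. Section 5 contains the global method and Section 6 combines it with SQP.

## 2 Problem Statement and Sample Problems

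We wish to minimize a *continuous selection* $F:\mathbb R^n\to\mathbb R$ of finitely many $C^1$ functions $f_j$, called pieces. This means that $F$ is continuous and that the set of *active* pieces
$$A(x)=\{j\mid f_j(x)=F(x)\}$$
is never empty. The main example is
$$F(x)=\max_{l}\ \min_{j\in N_l} f_j(x). \tag{1}$$
A continuous selection is directionally differentiable, and it is $L$-Lipschitz on any convex set on which the pieces that occur are $L$-Lipschitz [18]. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball.

The *oracle*, called at $y$, chooses some $j\in A(y)$ and returns the *linearization*
$$\ell(z)=F(y)+\nabla f_j(y)^\top(z-y).$$
We say that $\ell$ belongs to the piece $j$. The index $j$ is not disclosed. We count oracle calls and assume exact arithmetic.

**Definition 2.1** *A point $y$ is $\varepsilon$-stationary if $F'(y;d)\ge-\varepsilon|d|$ for every $d$.*

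For $\varepsilon=0$ this is the tight first order condition: no descent direction exists.

### 2.1 Sample Problems

The following examples hide the decisive behavior in one orthant. This is a familiar device in oracle lower bounds; compare [10].

**Proposition 2.1** *Each of the following tasks requires $\Omega(2^n)$ calls from any randomized method that succeeds with probability $2/3$.*

1. *Decide whether the origin is $0$-stationary for a continuous selection on $\mathbb R^{n+1}$ of affine functions with affinely independent gradients.*
2. *For $\varepsilon<1/\sqrt n$, find a point at distance less than $1$ from an $\varepsilon$-stationary point of a continuous selection $F\ge-1$ of $4n+1$ affine functions on $\mathbb R^n$ with $F(0)=0$.*

**Proof.** Let $s\in\{-1,1\}^n$. For the first task consider
$$F_s(x_0,x)=\max\Big\{-x_0,\ \min\big\{x_0,\ 3x_0-\min_l s_lx_l\big\}\Big\}.$$
The $n+2$ gradients are affinely independent, and $(1,4s)$ is a descent direction at the origin. Unless all $s_lx_l$ are positive, $F_s$ coincides with $|x_0|$, for which the origin is a minimizer.

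For the second task put $t=\frac1n\sum_l s_lx_l$, $D=\max_l|s_lx_l-t|$ and
$$F_s(x)=\min\big\{\|x\|_\infty,\ \max\{-1,\ 3D-t\}\big\}.$$
If some $s_lx_l\le0$, then $D\ge t$ and $3D-t\ge D+|t|\ge\|x\|_\infty$, so that $F_s(x)=\|x\|_\infty$. Wherever $F_s>-1$, one of the directions $s$ and $-x$ has slope at most $-1/\sqrt n$. An $\varepsilon$-stationary point thus satisfies $t-3D\ge1$, and hence $s_lx_l\ge1$ for all $l$. A correct output must therefore lie in the open orthant of $s$.

In both cases, run the method on the reference function $|x_0|$ or $\|x\|_\infty$. Its $q$ calls and its output meet at most $q+1$ open orthants. For uniformly random $s$, the run is also a valid run on $F_s$ and avoids the orthant of $s$, except with probability $(q+1)2^{-n}$. Both claims follow. Q.E.D.

The second example shows that some assumption is needed. The first shows that, even under regularity, we cannot imitate the stationarity test of [17] at the current iterate. The method will have to choose the point at which it tests.

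## 3 Regularity

We call vectors $g_j$ *$\gamma$-independent* if
$$\Big|\sum_j\mu_jg_j\Big|\ge\gamma\|\mu\|_1\qquad\text{whenever }\sum_j\mu_j=0 .$$
If each vector is changed by at most $\gamma/2$, the family remains $\gamma/2$-independent.

**Definition 3.1** *Let $k,L,M,\gamma,R$ be positive, with $\gamma\le L$. The function $F$ is regular at $x$ with these constants if the set $A$ of pieces that are active somewhere in $B(x,R)$ has the following properties.*

1. *It has at most $k$ elements.*
2. *On $B(x,R)$ the gradients $\nabla f_j$, $j\in A$, are bounded by $L$ and are $M$-Lipschitz.*
3. *The vectors $\nabla f_j(x)$, $j\in A$, are $\gamma$-independent.*

*We write $\kappa=L/\gamma$.*

Only pieces in $A(x)$ are active close to $x$. Hence, if the gradients are locally Lipschitz and the active gradients are affinely independent at each point of a compact set, then $F$ is regular throughout this set with common constants and $k=n+1$. The total number of pieces plays no role.

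**Lemma 3.1** *If the $g_j$ are $\gamma$-independent, there is a linear map $P$ such that $g_j^\top Pb-b_j$ does not depend on $j$ and*
$$|Pb|\le\frac{\max_j b_j-\min_j b_j}{2\gamma}\le\frac{\|b\|_\infty}{\gamma}.$$

**Proof.** On the space of vectors $\sum\mu_jg_j$ with $\sum\mu_j=0$, the rule $\sum\mu_jg_j\mapsto\sum\mu_jb_j$ defines a linear functional whose norm satisfies the stated bound. Let $Pb$ be the vector in this space that represents it. Q.E.D.

The vector $Pb$ is the least norm solution of a linear system. In the next two lemmas $F$ is regular at $x$, $f=(f_j)_{j\in A}$, and $r\le\min\{R/2,\gamma/(4M)\}$.

**Lemma 3.2** *If $p\in B(x,r)$ and $\|b-f(p)\|_\infty\le2Mr^2$, there is a vector $w$ with $|w|\le4Mr^2/\gamma$ such that $f_j(p+w)-b_j$ does not depend on $j$. It can be chosen continuously in $(p,b)$, with $w=0$ if $b=f(p)$.*

**Proof.** Let $P$ be the map of Lemma 3.1 for the gradients at $x$, and let $J$ be the Jacobian of $f$ at $x$. Consider
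$$w\mapsto P\big(b-f(p+w)+Jw\big)$$
on the ball of radius $4Mr^2/\gamma\le r$. This map has Lipschitz constant at most $2Mr/\gamma\le1/2$, and its value at $0$ has norm at most $2Mr^2/\gamma$. It is therefore a contraction of the ball. Its fixed point has all the required properties. Q.E.D.

The following lemma is a quantitative form of the local max-min representation of regular selections; see [1, 7].

**Lemma 3.3** *Let $y,z\in B(x,r)$ and $I=\{j\in A\mid f_j(y)\ge F(y)\}$. Then $F(z)\ge\min_{j\in I}f_j(z)$.*

**Proof.** For $t\in[0,1]$, apply Lemma 3.2 to $p=(1-t)y+tz$ and $b=(1-t)f(y)+tf(z)$. This is possible since $\|b-f(p)\|_\infty\le Mr^2/2$. We obtain a path from $y$ to $z$ in $B(x,R)$ along which all differences of pieces are affine in $t$. After subtracting one piece from all functions, we may regard $F$ as a continuous selection of affine functions of $t$.

The function $g=\min_{j\in I}f_j$ is then concave, and $g(0)=F(0)$. Suppose $F(1)<g(1)$, and let $t_0$ be the last time at which $F=g$. Some piece $j$ is active along a sequence decreasing to $t_0$. It satisfies $f_j<g$ along this sequence, so $j\notin I$. The concave function $g-f_j$ is thus positive at $0$, zero at $t_0$ and positive at a later time. This is impossible. Q.E.D.

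## 4 Lagrange Multipliers

A linearization obtained at a trial point may lie far above $F$ at the current point, and it is then useless as a cutting plane. We first show how to find a better one. Line searches serve this purpose in [14, 8]; ours terminates by the pigeonhole principle.

In this section all points lie in a ball on which properties 1 and 2 of Definition 3.1 hold. We assume $2Mr\le L$ and write $\delta=Mr^2$.

**Lemma 4.1** *If $|y-z|\le r$, then $O(k\log(kL/(Mr)))$ calls on the segment $[y,z]$ produce a linearization $\ell$ with*
$$\ell(y)\le F(y)+2\delta,\qquad \ell(z)\ge F(z)-2\delta. \tag{2}$$

**Proof.** Put $h=\delta/4$ and
$$\psi(t)=(1-t)(F(y)+h)+t(F(z)-h),\qquad u(t)=F(y+t(z-y))-\psi(t).$$
Then $u(0)=-h$, $u(1)=h$, and $u$ has Lipschitz constant $2Lr+2h$. Divide $[-h,h]$ into $k+1$ intervals of equal length. Starting with $t_0=0$, use bisection on $[t_{i-1},1]$ to find $t_i$ with $u(t_i)$ in the interior of the $i$-th interval. Each bisection takes $O(\log(kLr/h))$ calls.

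Two of the answers at $t_1<\dots<t_{k+1}$ belong to the same piece $j$. The function $u_j(t)=f_j(y+t(z-y))-\psi(t)$ is larger at the later of these times, so its derivative is positive somewhere. Hence $u_j'\ge-\delta$ on $[0,1]$. It follows that $u_j(0)\le h+\delta$ and $u_j(1)\ge-h-\delta$, that is,
$$f_j(y)\le F(y)+\tfrac32\delta,\qquad f_j(z)\ge F(z)-\tfrac32\delta .$$
The linearization error on the segment is at most $\delta/2$. One of the $k+1$ answers therefore satisfies (2), and we find it by inspection. Q.E.D.

We will use the following observation repeatedly. A linearization taken in a ball of radius $r$ differs from its piece by at most $2\delta$ on this ball. Two such linearizations which differ by more than $4\delta$ somewhere in the ball must belong to different pieces.

**Proposition 4.1** *With $O(k^2\log(kL/(Mr)))$ calls in $B(y,r)$ one obtains either a point $z$ with $F(z)\le F(y)-\delta$, or linearizations $\ell_j$, $j\in K$, of distinct pieces and multipliers $\lambda_j\ge0$ with $\sum\lambda_j=1$ such that*
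$$\ell_j(y)\le F(y)+2\delta\quad(j\in K), \tag{3}$$
$$r\Big|\sum_j\lambda_j\nabla\ell_j\Big|+\sum_j\lambda_j\big(F(y)+2\delta-\ell_j(y)\big)\le9\delta. \tag{4}$$
*In the second case*
$$f_j(y)\le F(y)+3\delta\quad(j\in K),\qquad\Big|\sum_j\lambda_j\nabla f_j(y)\Big|\le10Mr. \tag{5}$$

**Proof.** Begin with the linearization at $y$. Let $z$ minimize $\max_{j\in K}\ell_j$ over $B(y,r)$, with minimal value $v$.

If $v\ge F(y)-7\delta$, the minimax theorem provides multipliers with $\sum\lambda_j\ell_j(y)-r|\sum\lambda_j\nabla\ell_j|=v$. This gives (4).

Otherwise call the oracle at $z$, and stop if $F(z)\le F(y)-\delta$. If this fails, Lemma 4.1 yields a linearization that satisfies (3) and exceeds $F(y)-3\delta$ at $z$. All previous ones are below $F(y)-7\delta$ at $z$, so it belongs to a new piece. Add it and repeat. There are fewer than $k$ additions.

Finally, (5) follows from (3), (4) and the bounds $|\ell_j(y)-f_j(y)|\le\delta/2$ and $|\nabla\ell_j-\nabla f_j(y)|\le Mr$. Q.E.D.

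## 5 A Decomposition Approach to Hidden Structures

The multipliers of Proposition 4.1 express only an approximate Clarke condition. At such a point the decomposition method of [17] consults the index sets in (1) to see whether a piece with a positive multiplier can be dropped. We replace this inspection by an experiment. We move to a point where the important pieces are nearly equal, raise one of them, and observe whether $F$ follows. Proposition 2.1 shows that undiscovered pieces can falsify the outcome. We avoid them by choosing the point at random.

Suppose that $F$ is regular, with known constants, at every point of $\{F\le F(x^0)\}$, and that $\Delta=F(x^0)-\inf F$ is finite. Given $\varepsilon>0$ and $\beta\in(0,1)$, set
$$r=\min\Big\{\frac{\varepsilon}{75k\kappa M},\ \frac R5,\ \frac{\gamma}{6000\,k\kappa M\sqrt n}\Big\},\qquad\delta=Mr^2,\qquad\tau=\frac{26Mr}{\gamma}. \tag{6}$$
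Starting from $x=x^0$, iteration $\nu=1,2,\dots$ proceeds as follows.

1. Apply Proposition 4.1 at $x$ with radius $r$. If it returns a point, start the next iteration there. Otherwise it returns $K$, $\ell_j$ and $\lambda$. Put $H=\{j\in K\mid\lambda_j\ge\tau\}$.

2. Begin a *trial*. Let $P$ be the map of Lemma 3.1 for $\nabla\ell_j$, $j\in K$. Let $W$ be the space of all $w$ for which $\nabla\ell_j^\top w$ does not depend on $j\in K$. Put
$$b_j=F(x)-\ell_j(x)\quad(j\in H),\qquad b_j=-210\kappa\delta\quad(j\in K\setminus H).$$
Draw $w$ uniformly from the ball of radius $r/2$ in $W$ and set $y=x+Pb+w$. The numbers $\ell_j(y)$, $j\in H$, have a common value $v$.

3. If $F(y)>v+6\delta$, apply Lemma 4.1 to the segment from $x$ to $y$. Add the result to $K$ with multiplier zero and return to step 2.

4. For each $i\in H$ call the oracle at $y_i=y+60\delta Pe_i$, where $e_i$ is the $i$-th unit vector. If $F(y_i)\le\ell_i(y_i)-58\delta$ for some $i$, apply Proposition 4.1 at this $y_i$ with radius $4r$, and start the next iteration at the point it returns.

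5. Otherwise the trial has *passed*. If $\lceil\log_2(2k\nu^2/\beta)\rceil$ trials have passed in this iteration with the current $K$, stop and return $x$ and $\ell_j$, $j\in H$. If not, return to step 2.

**Theorem 5.1** *Under the above assumptions, put $T=1+\Delta/(Mr^2)$. The method stops after*
$$O\Big(k^2\,T\,\log\frac{kLT}{Mr\beta}\Big)$$
*calls at a point $x$ with $F(x)\le F(x^0)$. With probability at least $1-\beta$ there is a point $y^*\in B(x,r)$ such that*

1. *$F=\max_{j\in H}f_j$ near $y^*$, and all pieces in $H$ are active at $y^*$;*
2. *some convex combination of the $\nabla f_j(y^*)$, $j\in H$, has norm at most $\varepsilon$.*

*In particular, $x$ is then within $\varepsilon/M$ of an $\varepsilon$-stationary point.*

For $\varepsilon\le\min\{MR,\gamma/(80\sqrt n)\}$ the first term in (6) is the smallest, and the number of calls is
$$\tilde O\big(k^2+k^4\kappa^2M\Delta\,\varepsilon^{-2}\big).$$
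In high dimension, order $M\Delta\varepsilon^{-2}$ calls are already necessary for a single smooth piece [2]. We make no such claim for the powers of $k$ and $\kappa$.

We prepare the proof with some estimates. By (6),
$$210\,\kappa k\tau\le1,\qquad \kappa\delta/\gamma\le r/6000. \tag{7}$$
The multipliers outside $H$ sum to at most $k\tau<1/2$, so $H$ is not empty. As long as the $\ell_j$ belong to distinct pieces and are taken in $B(x,r)$, their gradients are $\gamma/2$-independent. By (3) and (4), $-2\delta\le b_j\le9\delta/\tau$ for $j\in H$. Lemma 3.1 therefore gives
$$|Pb|\le\frac{9\delta/\tau+210\kappa\delta}{\gamma}<0.4\,r,\qquad|y_i-y|\le\sigma:=\frac{60\delta}{\gamma}\le0.01\,r.$$
Thus $B(y,\sigma)\subseteq B(x,r)$, and all calls of the iteration lie in $B(x,5r)\subseteq B(x,R)$. By construction $\ell_j(y)=\ell_j(x)+b_j+v-F(x)$ for all $j\in K$. Together with (3) this yields
$$\ell_j(y)\le v-208\kappa\delta\qquad(j\in K\setminus H). \tag{8}$$

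**Lemma 5.1** *Step 3 adds a new piece and preserves (3). If step 4 invokes Proposition 4.1, it obtains a point $z$ with $F(z)\le F(x)-\delta$.*

**Proof.** The linearization of step 3 satisfies (3) by Lemma 4.1, and it exceeds $v+4\delta$ at $y$. All earlier ones are at most $v$ there. Hence its piece is new.

Now suppose that $F(y_i)\le\ell_i(y_i)-58\delta$ and that Proposition 4.1 returns multipliers $\lambda'$ at $y_i$. We have $f_i(y_i)\ge F(y_i)+56\delta$, whereas (5) with radius $4r$ admits only pieces with $f_j(y_i)\le F(y_i)+48\delta$. Extending both multiplier vectors by zero, we obtain $\lambda_i'=0$ and therefore $\|\lambda-\lambda'\|_1\ge2\tau$. Regularity and (5) give
$$52Mr=2\gamma\tau\le\Big|\sum_j(\lambda_j-\lambda'_j)\nabla f_j(x)\Big|\le10Mr+40Mr+Mr,$$
a contradiction. So a point $z$ with $F(z)\le F(y_i)-16\delta$ is returned.

It remains to bound $F(y_i)$. Put $v_i=\ell_i(y_i)-60\delta$. For every $j\in K$ we have $\nabla\ell_j^\top(y_i-x)\ge b_j+v_i-F(x)$. Averaging with $\lambda$ and using (4) and (7), we find
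$$v_i-F(x)\le9\delta-\sum_j\lambda_jb_j\le9\delta+2\delta+210\kappa k\tau\delta\le12\delta.$$
Hence $F(y_i)\le v_i+2\delta\le F(x)+14\delta$, and $F(z)\le F(x)-2\delta$. Q.E.D.

Let $A$ be the set of Definition 3.1 at $x$. We call a trial *clean* if $|f_j(y)-v|\ge200\kappa\delta$ for all $j\in A\setminus H$. The method cannot observe this property.

**Lemma 5.2** *Conditionally on the past, each trial is clean with probability at least $1/2$.*

**Proof.** The pieces in $K\setminus H$ satisfy the inequality by (8). Let $j\in A\setminus K$, let $\ell_j$ be the Taylor linearization of $f_j$ at $x$, and fix $i\in H$. The projection of $\nabla\ell_j-\nabla\ell_i$ onto $W$ has the form $\nabla\ell_j-\sum_{l\in K}\mu_l\nabla\ell_l$ with $\sum\mu_l=1$. By $\gamma/2$-independence its norm is at least $\gamma$.

If $j$ violates the inequality, then $|\ell_j(y)-\ell_i(y)|\le201\kappa\delta$. This confines the component of $w$ along a fixed unit vector of $W$ to an interval of length $402\kappa\delta/\gamma$. A component of a uniform point in a unit ball of dimension at most $n$ has density at most $\sqrt n$. The probability is therefore at most $804\kappa Mr\sqrt n/\gamma$. By (6), the sum over at most $k$ pieces is less than $1/2$. Q.E.D.

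**Lemma 5.3** *If a clean trial passes, then a point $y^*$ as in Theorem 5.1 exists.*

**Proof.** On $B'=B(y,\sigma)$, each piece differs from its value at $y$ by at most $L\sigma=60\kappa\delta$. The pieces in $A$ thus lie in three separate bands on $B'$:

- the pieces in $H$ are within $62\kappa\delta$ of $v$;
- *high* pieces are at least $v+140\kappa\delta$;
- *low* pieces are at most $v-140\kappa\delta$.

By continuity, $F$ stays in one band. It is not the high one, since $F(y)\le v+6\delta$. With $v_i$ as before, the trial has passed only if $F(y_i)>v_i+2\delta$ for each $i\in H$. Since $v_i\ge v-120\kappa\delta$, it is not the low one either. Hence $F$ selects only pieces from $H$ on $B'$.

For $j\in H\setminus\{i\}$ we have $f_j(y_i)\le\ell_j(y_i)+2\delta=v_i+2\delta<F(y_i)$. The pieces with $f_j(y_i)\ge F(y_i)$ are therefore $i$ and the high ones. Lemma 3.3 gives $F\ge f_i$ on $B'$. As $i\in H$ was arbitrary, $F=\max_{j\in H}f_j$ on $B'$.

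Now apply Lemma 3.2 at $y$, with target value $v$ for the pieces in $H$ and $f_j(y)$ for the others. It provides $y^*$ with $|y^*-y|\le4\delta/\gamma<\sigma$ at which all pieces in $H$ coincide. This proves the first property.

By (5), $|\sum_{j\in H}\lambda_j\nabla f_j(x)|\le10Mr+k\tau L$. Divide by $\sum_{j\in H}\lambda_j\ge1/2$ and move from $x$ to $y^*$. The resulting convex combination has norm at most
$$20Mr+52k\kappa Mr+Mr\le\varepsilon .$$
Q.E.D.

**Proof of Theorem 5.1.** By Lemma 5.1, every iteration except the last reduces $F$ by at least $\delta$. There are thus at most $T$ iterations. In each of them $K$ takes at most $k$ values, a trial costs at most $k+1$ calls, and Proposition 4.1 is used at most twice. Together with Lemma 4.1 this gives the bound on the number of calls.

By Lemma 5.3, the conclusion can fail only if none of the trials for the final $K$ is clean. By Lemma 5.2, this has probability at most $\sum_\nu k\cdot\beta/(2k\nu^2)<\beta$. Finally, the two properties imply
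$$F'(y^*;d)=\max_{j\in H}\nabla f_j(y^*)^\top d\ge-\varepsilon|d| .$$
Q.E.D.

## 6 Sequential Quadratic Programming

We now assume that the pieces are $C^3$. Call $x$ *critical* if $\sum_{j\in A(x)}\lambda_j\nabla f_j(x)=0$ for some $\lambda\ge0$ with $\sum\lambda_j=1$. The following notion is standard in the critical point theory of continuous selections [1, 7].

**Definition 6.1** *The function $F$ is nondegenerate if the active gradients are affinely independent at every point and if, at every critical point, all $\lambda_j$ with $j\in A(x)$ are positive and the quadratic form of $\sum\lambda_j\nabla^2f_j(x)$ is nonsingular on the space*
$$\{u\mid\nabla f_j(x)^\top u\text{ does not depend on }j\in A(x)\}.$$

For an index set $S$, consider the map
$$\Phi_S(x,\lambda,v)=\Big((v-f_j(x))_{j\in S},\ -\sum_{j\in S}\lambda_j\nabla f_j(x)\Big),\qquad\sum_{j\in S}\lambda_j=1,$$
between spaces of dimension $n+|S|$. Under affine independence, the second order condition says that the Jacobian of $\Phi_{A(x)}$ is nonsingular. Positivity of the multipliers forces nearby critical points to have the same active set. The critical points of a nondegenerate function therefore form a closed discrete set.

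**Proposition 6.1** *If the $f_j$ are $C^\infty$, then $\max_l\min_{j\in N_l}(f_j(x)+a_j+c^\top x)$ is nondegenerate for almost every $(a,c)$.*

**Proof.** By [17, Proposition 6.2], for almost every $a$ the gradients of any functions $f_j+a_j$ which coincide at a point are affinely independent there. This is unaffected by $c$. A critical point with active set $S$ yields a preimage of $(a_S,c)$ under $\Phi_S$. The singular values of $\Phi_S$ form a null set by Sard's theorem, and so do the images of the sets $\{\lambda_j=0\}$. There are only finitely many $S$. Q.E.D.

### 6.1 The Method

The method runs through stages $N=2,3,\dots$. Stage $N$ starts from the best point called so far, initially $x^0$. It first runs the method of Section 5 with the guesses
$$k=n+1,\quad L=M=N,\quad\gamma=R=1/N,\quad\varepsilon=N^{-5},\quad\beta=N^{-2}.$$
These guesses may be wrong. The stage ends if a step cannot be carried out, if more than $k$ linearizations accumulate, or if a new iterate fails to reduce $F$ by $\delta$. Each bisection terminates by continuity. This phase is therefore finite whenever $F$ is bounded below.

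If the phase returns $x$ and $\ell_j$, $j\in H$, put $d_j=Pe_j$, where $P$ is the map of Lemma 3.1 for these gradients. Thus $(\nabla\ell_j-\nabla\ell_i)^\top d_j=1$ for $i\ne j$. Keep the $d_j$ fixed, set $t=N^{-3}$ and repeat the following steps.

1. For each $j\in H$, call the oracle at $p_j=x+td_j$ and at $p_j+t^2e_l$, $l=1,\dots,n$. Form the $n$ difference quotients of the gradients, and let $B_j$ be the symmetric part of the resulting matrix. Let $q_j$ be the quadratic function with Hessian $B_j$ that has the returned value and gradient at $p_j$.

2. Let $\lambda$ minimize $|\sum\lambda_j\nabla q_j(x)|$ subject to $\sum\lambda_j=1$, and put $B=\sum\lambda_jB_j$. Let $V$ be the space of all $u$ for which $\nabla q_j(x)^\top u$ does not depend on $j$.

3. Perform the following tests in order.

   (a) All difference quotients have norm at most $N$.

   (b) $q_j(p_j)\ge q_i(p_j)+t/2$ for all $i\ne j$.

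   (c) $u^\top Bu\ge|u|^2/N$ for all $u\in V$.

   (d) The SQP system
   $$Bd+\sum_j\mu_j\nabla q_j(x)=0,\qquad\sum_j\mu_j=1,\qquad q_j(x)+\nabla q_j(x)^\top d=v\quad(j\in H) \tag{9}$$
   has a unique solution $(d,\mu,v)$, and it satisfies $\mu\ge0$ and $|d|\le t$.

4. If all tests succeed, replace $(x,t)$ by $(x+d,N^2t^2)$.

The stage ends if a test fails or if the gradients involved are affinely dependent. If (c) fails, one more call is made before the stage ends. Choose a unit vector $u\in V$ minimizing $u^\top Bu$, and the least norm $w$ for which $\nabla q_j(x)^\top w+\frac12u^\top B_ju$ does not depend on $j$. Then call the oracle at
$$z=x+u/N+w/N^2. \tag{10}$$

### 6.2 Convergence

**Theorem 6.1** *Let $F$ be a nondegenerate continuous selection of finitely many $C^3$ functions, and let $\{F\le F(x^0)\}$ be bounded. With probability one, the method reaches after finitely many calls a stage that never ends. The SQP iterates $x_\nu$ of this stage converge to a strict local minimizer $\bar x$, and*
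$$|x_\nu-\bar x|\le2^{-2^\nu},\qquad\nu=0,1,\dots$$
*Each SQP iteration uses at most $(n+1)^2$ calls.*

The number of calls before the final stage depends on $F$. The theorem gives no uniform bound for it.

**Proof.** If all $n+1$ answers for an index $j$ belong to one piece $f$, then Taylor's theorem gives
$$q_j=f+O(t^3),\qquad\nabla q_j=\nabla f+O(t^2),\qquad B_j=\nabla^2f+O(t) \tag{11}$$
within distance $O(t)$ of $x$.

*A stage that never ends converges to a strict local minimizer.* This part does not require correct guesses. We have $t_\nu=N^{-2-2^\nu}$. By (d) the iterates converge to some $\bar x$, and $|x_\nu-\bar x|\le2t_\nu\le2^{-2^\nu}$.

For large $\nu$ all answers belong to pieces in $A(\bar x)$, whose gradients at $\bar x$ are distinct. By (a), the answers for each $j$ then belong to a single piece $\pi(j)$. Pass to a subsequence on which $\pi$ is fixed. By (b) and (11),
$$F(p_j)=f_{\pi(j)}(p_j)>f_{\pi(i)}(p_j)\qquad(i\ne j). \tag{12}$$
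In particular $\pi$ is injective. Affine independence now shows that $\lambda$ and $B$ remain bounded. Passing to the limit in (9), we see that $\bar x$ is critical, with multipliers supported on $\pi(H)$. By nondegeneracy $\pi(H)=A(\bar x)$.

Lemma 3.3, applied at $\bar x$, and (12) show that $F\ge f_{\pi(j)}$ near $\bar x$ for every $j$. Thus $F$ is locally the maximum of its active pieces. The vectors $\lambda$ converge to the multiplier vector of $\bar x$, so (c) yields in the limit the second order sufficient condition for this maximum. Hence $\bar x$ is a strict local minimizer.

*Late stages identify the structure at a critical point.* For large $N$ the guesses are valid regularity constants on the level set. Since $\sum N^{-2}<\infty$, almost surely the conclusion of Theorem 5.1 fails in only finitely many stages. We work on this event and suppose, for a contradiction, that every stage ends.

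The level set contains finitely many critical points. Consider a subsequence of stages along which $H$ is fixed, and along which $y^*$ and the convex weights of Theorem 5.1 converge. The limit $x^*$ is critical, with multipliers supported on $H\subseteq A(x^*)$. Hence $H=A(x^*)$. The inverse function theorem for $\Phi_H$ then gives $|y^*-x^*|=O(\varepsilon)$. It follows that for every large $N$ there is a critical point $x^*$ in the level set with
$$H=A(x^*),\qquad|x-x^*|=O(N^{-5}). \tag{13}$$
From here on, the constants in $O(\cdot)$ do not depend on $N$.

For each $i\in H$ there are points close to $y^*$ at which $f_i$ is the unique largest piece in $H$, and $F=f_i$ there. By Lemma 3.3, $F=\max_{j\in H}f_j$ on a neighborhood of $x^*$ that does not depend on $N$.

Suppose now that
$$|x-x^*|\le t/N,\qquad t\le N^{-3}, \tag{14}$$
as is the case in the first SQP iteration. At all $n+1$ points called for $j$ we have $f_j-f_i=t(1+O(1/N))$ for $i\ne j$. For large $N$ the answers therefore belong to $f_j$, so (11) holds and tests (a) and (b) succeed. Moreover $\lambda=\lambda^*+O(t)$ and $B=B^*+O(t)$, where $\lambda^*$ is the multiplier vector at $x^*$ and $B^*=\sum\lambda_j^*\nabla^2f_j(x^*)$.

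*Each saddle point is met at most once in late stages.* Suppose that $B^*$ takes a negative value on the space of Definition 6.1. Then (c) fails in the first iteration, and $u^\top Bu\le-c$ for a constant $c>0$. By (11) and (13), the point (10) satisfies
$$f_j(z)=F(x^*)+\frac{\nabla q_j(x)^\top u}{N}+\frac{\nabla q_j(x)^\top w+\frac12u^\top B_ju}{N^2}+O(N^{-3}).$$
Neither numerator depends on $j$, so each may be replaced by its $\lambda$-average. Since $\sum\lambda_j\nabla q_j(x)=O(N^{-5})$, we obtain $F(z)\le F(x^*)-c/(4N^2)$ for large $N$. All later stages start at or below this value, and their first phase does not increase $F$. They cannot satisfy (13) with the same $x^*$.

*At a minimizer the stage never ends.* As there are finitely many critical points, we reach a late stage in which $B^*$ is positive definite on that space. Under (14), test (c) succeeds, and the matrix of (9) has a uniformly bounded inverse. By (11), the vector $(x^*-x,\lambda^*,F(x^*))$ solves (9) up to a residual $O(t^2)$. Hence
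$$d=x^*-x+O(t^2),\qquad\mu=\lambda^*+O(t^2).$$
For large $N$, test (d) succeeds and $|x+d-x^*|\le Nt^2$. Thus (14) holds again for the pair $(x+d,N^2t^2)$. By induction the stage never ends, which is the desired contradiction. Q.E.D.
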